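\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\diag}{diag}

\title{GIFT: A Near-Optimal Method for Bilinear Saddle Point Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many gradients are needed to compute the state at time $T$ of the gradient descent-ascent flow of $g(x)+x^\top Ay-h(y)$. Here $g,h$ are convex and $L$-smooth, $\|A\|\le\delta$, and $5/T\le\delta\le L$. For finding the saddle point, the costs of curvature and coupling are known to add. We show that for the flow they multiply. Up to logarithmic factors, the complexity at relative accuracy $\eps$ is $T\sqrt{L\delta/\eps}+T\delta/\eps$ for deterministic algorithms and $T\sqrt{L\delta/\eps}+TL^{1/3}(\delta/\eps)^{2/3}$ for randomized ones. The lower bounds hold even when $A$ is known. At constant accuracy, the bound $\Omega(T\sqrt{L\delta})$ already holds for quadratics, that is, for the action of a matrix exponential. The main tool is a sharp direct sum theorem: $n$ proximal points of one quadratic cost $n$ times as much as one. It also shows that the term $\kappa^{3/4}$ in the complexity of the algorithm DIPPA is necessary for reproducing the iterates of its exact outer loop.
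\end{abstract}

\section{Introduction}
We consider the gradient descent-ascent flow
\begin{equation}\label{eq:flow}
\dot x=-\nabla g(x)-Ay,\qquad \dot y=-\nabla h(y)+A^\top x
\end{equation}
of the problem $\min_x\max_y\, g(x)+\ip{x}{Ay}-h(y)$. This flow goes back to \cite{ahu}. It models learning in zero-sum games with convex costs, and it is the small-step limit of the standard primal-dual methods. It is also the equation of a wave or an electrical network with nonlinear damping.

Let $g,h$ be $L$-smooth and let $\|A\|\le\delta$. Suppose for the moment that $g,h$ are $\mu$-strongly convex with $\mu\le\delta\le L$, and put $\kappa=L/\mu$. Xie, Han and Zhang \cite{dippa} studied the cost of replacing the proximal operators of $g,h$ by gradients. They took implicit discretizations of (\ref{eq:flow}) and solved each proximal step by an accelerated inner loop. For the Chambolle--Pock iteration \cite{cp} this costs $\tilde O(\sqrt{L\delta}/\mu)$ oracle calls. For their Peaceman--Rachford iteration DPPA it gives the algorithm DIPPA, which costs $\tilde O(\delta/\mu+\kappa^{3/4})$. In both cases an outer count multiplies an inner count.

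Later methods reach the saddle point with $\tilde O(\sqrt\kappa+\delta/\mu)$ calls \cite{kgr,tho,jst}, of which only $\tilde O(\sqrt\kappa)$ need to be gradients \cite{bgk}. These methods take a different path, so they do not tell us whether the product is avoidable for the original dynamics. All inner loops query the same two functions, and one may hope to share work among them. The same question arises for explicit integrators that treat diffusion and advection separately \cite{zbinden,pirock}.

In this work we prove that the product is unavoidable, and we find the exact exponents. For $5/T\le\delta\le L$, the number of gradients needed to compute the state of (\ref{eq:flow}) at time $T$ to relative accuracy $\eps$ is
\[
\tilde\Theta\Big(T\sqrt{\frac{L\delta}{\eps}}+\frac{T\delta}{\eps}\Big)\ \text{ (deterministic)},\qquad
\tilde\Theta\Big(T\sqrt{\frac{L\delta}{\eps}}+TL^{1/3}\Big(\frac{\delta}{\eps}\Big)^{2/3}\Big)\ \text{ (randomized)}.
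\]
This is Theorem \ref{thm:main}. The deterministic bound is attained by Gauss Inexact Flow Tracking (GIFT, Algorithm \ref{alg:gift}). The lower bound on the first term comes from a direct sum theorem for proximal steps (Theorem \ref{thm:sum}), which has two further consequences.
\begin{itemize}
\item For quadratic $g,h$ and constant accuracy, $\Omega(T\sqrt{L\delta})$ gradients are necessary (Theorem \ref{thm:quad}). At $T=1/\mu$ this is the cost of the inexact Chambolle--Pock method. For $\delta=\sqrt{L\mu}$, following the flow costs $\kappa^{3/4}$, although finding its limit costs $\kappa^{1/2}$.
\item Computing the $N$-th iterate of DPPA accurately takes $\Omega(N\kappa^{1/4}\log(1/\eps))$ gradients for all $N\le\sqrt\kappa$ (Theorem \ref{thm:dppa}). No warm start or reuse of earlier gradients can shorten the inner loops of DIPPA by more than a logarithmic factor while preserving its iterates.
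\end{itemize}

Section \ref{sec:pre} fixes the model and Section \ref{sec:rel} discusses earlier work. Section \ref{sec:comp} describes the two components of GIFT. Section \ref{sec:main} contains the algorithms and the lower bounds, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_1,e_2,\dots$ for standard basis vectors. The letters $c,C$ denote positive absolute constants whose values may change. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda=\ln(LT/\eps)$.

Put $z=(x,y)$ and
\[
\phi(z)=g(x)+h(y),\qquad S=\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix},\qquad F(z)=\nabla\phi(z)+Sz .
\]
Then $F$ is monotone and (\ref{eq:flow}) reads $\dot z=-F(z)$. An \emph{instance} consists of convex functions $g,h$ with $L$-Lipschitz gradients, a matrix with $\|A\|\le\delta$, and a point $z(0)$. The dimensions are arbitrary. We assume that a saddle point exists, let $z^*$ be the one nearest to $z(0)$, and put $R=\|z(0)-z^*\|$. In all statements about the flow we assume
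\[
5/T\le\delta\le L,\qquad 0<\eps\le1 .
\]

\begin{definition}
A point $\hat z$ is $\eps$-accurate if $\|\hat z-z(T)\|\le\eps R$.
\end{definition}

\begin{definition}
An algorithm receives $A,z(0),L,\delta,T,\eps$, and it evaluates $\nabla g$ or $\nabla h$ at adaptively chosen points. The gradient complexity is the least $Q$ for which some algorithm returns an $\eps$-accurate point on every instance with at most $Q$ evaluations. A randomized algorithm must succeed with probability at least $2/3$.
\end{definition}

Queries and outputs are arbitrary measurable functions of the earlier answers and the random seed. We make no linear span assumption.

The following lemma collects the regularity that we need.
\begin{lemma}\label{lem:reg}
The functions $\|z(t)-z^*\|$ and $\|\dot z(t)\|$ are nonincreasing, and
\[
\|\dot z(t)\|\le\Big(\delta+\frac{\sqrt2}{t}\Big)R,\qquad
\int_t^\infty\Big\|\frac{d}{ds}\nabla\phi(z(s))\Big\|^2ds\le\frac L2\|\dot z(t)\|^2 .
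\]
\end{lemma}

Both of our algorithms divide $[0,T]$ into $J=1+\lceil\log_2(2LT)\rceil$ phases, with endpoints $t_0=0$ and $t_j=2^{j-J}T$. Lemma \ref{lem:reg} for $j\ge2$, and the bound $\|\dot z(0)\|\le2LR$ for $j=1$, give
\begin{equation}\label{eq:phase}
(t_j-t_{j-1})\,\|\dot z(t_{j-1})\|\le2\delta TR .
\end{equation}

\section{Related Work}\label{sec:rel}
The complexity of finding the saddle point is well understood. For bilinear coupling, the lower bound of \cite{zhz} was attained in \cite{kgr,tho,jst}, and with separate oracle counts in \cite{bgk}. For nonlinear coupling, Podlipnova et al.\ \cite{nonlinear} recently proved that the bound $\sqrt{L\delta}/\mu$ of Wang and Li \cite{wl} is optimal. Theorem \ref{thm:quad} has the same order, but it concerns quadratics, whose saddle points are cheaper to find.

For monotone flows, $N$ implicit Euler steps have error $O(T\|\dot z(0)\|/\sqrt N)$ \cite{cl}. The order in $1/N$ improves to one for gradient and angle-bounded flows \cite{nsv}. Long horizons are a separate difficulty: on a pure rotation, a fixed Runge--Kutta method of linear order $q$ needs $\Omega((\delta T)^{1+1/q})$ equal steps. For Lipschitz fields with all other parameters fixed, the exponents $\eps^{-1}$ and $\eps^{-2/3}$ are classical, as are the bump arguments behind them; see \cite{hm}. For linear equations, the upper bound $T\sqrt{L\delta}$ follows from classical polynomial approximation as in \cite{hl}. Stabilized methods for advection and diffusion, with and without partitioning, appear in \cite{vsh,zbinden,pirock}. We know of no earlier matching lower bound for algorithms that access the two parts separately.

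Lower bounds for one linear system were proved by Nemirovsky \cite{nem} for deterministic algorithms and by Derezi\'nski, Epperly and Meyer \cite{dem} for randomized ones. Chewi et al.\ \cite{chewi} use rotational invariance to reduce adaptive algorithms to block Krylov methods. These arguments bound the depth of a Krylov space. They cannot give a factor $n$ for $n$ systems, since the systems can be solved side by side. The closest result with such a factor is the bound of Simchowitz, El Alaoui and Recht \cite{sar} for finding several eigenvectors. We borrow the invariance argument from \cite{chewi} and the use of a determinant as a potential from \cite{sar}. Table \ref{tab} compares the bounds.

\begin{table}[t]
\caption{Gradient complexities for $5/T\le\delta\le L$. The first row assumes strong convexity with $\mu=1/T$. The last two rows assume $\eps\le1/60$ and $\delta T\ge C\Lambda$.}\label{tab}
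\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Task & Reference & Gradient complexity\\ \hline
Saddle point & \cite{bgk} & $\tilde O(\sqrt{LT})$\\ \hline
Flow & Implicit Euler \cite{cl}, accelerated inner loops & $\tilde O\big(\sqrt{LT}\,\delta T/\eps+(\delta T/\eps)^2\big)$\\ \hline
Flow & Theorem \ref{thm:main}, deterministic & $\tilde\Theta\big(T\sqrt{L\delta/\eps}+T\delta/\eps\big)$\\ \hline
Flow & Theorem \ref{thm:main}, randomized & $\tilde\Theta\big(T\sqrt{L\delta/\eps}+TL^{1/3}(\delta/\eps)^{2/3}\big)$\\ \hline
Linear flow & Chebyshev expansion & $O(T\sqrt{L\delta})$\\ \hline
Linear flow & Theorem \ref{thm:quad}, randomized & $\Omega(T\sqrt{L\delta})$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Algorithm Components}\label{sec:comp}
GIFT combines an implicit step, whose error does not depend on $L$, with an accelerated solver for that step.

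\subsection{Gauss Collocation}
Let $s_1,\dots,s_p\in(0,1)$ and $b_1,\dots,b_p>0$ be the Gauss--Legendre nodes and weights. This quadrature is exact on $[0,1]$ for degree $2p-1$. Let $\V$ be the space of vector-valued polynomials $v$ of degree at most $p$ with $v(0)=0$. We identify $v$ with its nodal values $v_i=v(s_i)$, and we write $\D v=(v'(s_i))_{i\le p}$. Thus $\D$ acts as a known $p\times p$ matrix. The Gauss step of length $\eta$ is $G_\eta(u)=u+v(1)$, where $v\in\V$ solves
\begin{equation}\label{eq:stage}
(\D v)_i+\eta F(u+v_i)=0,\qquad i=1,\dots,p .
\end{equation}

\begin{thm}\label{thm:gauss}
The map $G_\eta$ is well defined and nonexpansive. For all $t\ge0$ and $k\ge0$,
\[
\|G_\eta^k(z(t))-z(t+k\eta)\|\le2(p+1)\eta\|\dot z(t)\|+C\sqrt k\,2^{-p}R .
\]
\end{thm}
The first sentence is classical \cite{hw}. In the estimate, the leading term does not grow with $k$. Its proof compares the numerical solution with randomly shifted copies of the exact one, in the spirit of Kuznetsov's method \cite{kuz}.

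\subsection{Accelerated Stage Iteration}
In a suitable inner product, (\ref{eq:stage}) is the sum of a gradient, a coercive linear map and a skew-symmetric map. Algorithm \ref{alg:asi} solves it by a variant of the accelerated splitting of Chen and Wei \cite{cw}.

\begin{algorithm}[ht]
\caption{ASI}\label{alg:asi}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $u$, step $\eta\le2/\delta$, degree $p$, run-time $M$.
\STATE \textbf{Initialize:} $\tau=1/(2+\sqrt{\eta L/2})$, $\beta=\tau\eta L+2$, and $v=q=0\in\V$.
\FOR{$m=1,\dots,M$}
\STATE $\hat q=(1-\tau)q+\tau v$.
\STATE $v\leftarrow(\beta I+\D)^{-1}\big(\beta v_i-\eta\nabla\phi(u+\hat q_i)-\eta S(u+v_i)\big)_{i\le p}$.
\STATE $q\leftarrow(1-\tau)q+\tau v$.
\ENDFOR
\STATE \textbf{Output:} $u+v(1)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:asi}
The output of Algorithm \ref{alg:asi} is within $32p^8\sqrt{\eta L+2}\,e^{-\tau M/2}\|u-z^*\|$ of $G_\eta(u)$.
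\end{thm}

\section{Methodology}\label{sec:main}
We first give the two upper bounds. We then state the direct sum theorem and apply it to quadratic and to general instances.

\subsection{Gauss Inexact Flow Tracking}

\begin{algorithm}[ht]
\caption{GIFT}\label{alg:gift}
\begin{algorithmic}[1]
\STATE \textbf{Input:} functions $g,h$, matrix $A$, point $z(0)$, parameters $L,\delta,T,\eps$.
\STATE \textbf{Initialize:} $u=z(0)$, $p=\lceil C\Lambda\rceil$, $N=\lceil16J(p+1)\delta T/\eps\rceil$, for a large absolute constant $C$.
\FOR{$j=1,\dots,J$}
\STATE $\eta_j=(t_j-t_{j-1})/N$ and $M_j=\lceil C\Lambda(2+\sqrt{\eta_jL})\rceil$.
\STATE Repeat $N$ times: $u\leftarrow\mathrm{ASI}(u,\eta_j,p,M_j)$.
\ENDFOR
\STATE \textbf{Output:} $u$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:gift}
GIFT returns an $\eps$-accurate point. It uses
\[
O\big(\Lambda^3\,T\sqrt{L\delta/\eps}+\Lambda^5\,T\delta/\eps\big)
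\]
gradients and products with $A$ or $A^\top$. Every intermediate iterate is also within $\eps R$ of the flow at the corresponding time.
\end{thm}
\begin{proof}
For large $C$, Theorem \ref{thm:asi} bounds the error of each call of ASI by $\theta\|u-z^*\|$, where $\theta=\eps/(8JN)$. The map $G_\eta$ is nonexpansive and fixes $z^*$. So all iterates stay within $(1+\theta)^{JN}R\le2R$ of $z^*$, and the inner errors contribute at most $\eps R/4$ in total.

The discretization errors of the phases also add, by nonexpansiveness. By Theorem \ref{thm:gauss} and (\ref{eq:phase}), their sum is at most
\[
J\big(4(p+1)\delta T/N+O(\sqrt N\,2^{-p})\big)R\le\eps R/2 .
\]
The number of calls is $O(pN\sum_jM_j)=O(\Lambda^2(JN+\sqrt{NLT}))$, because $\sum_j\sqrt{t_j}=O(\sqrt T)$. Finally, $N=O(\Lambda^2\delta T/\eps)$.
\end{proof}

\subsection{A Randomized Method for High Accuracy}
When $\delta/\eps>L$, the steps are short enough to be explicit, and randomization helps. We use a form of the randomized midpoint rule \cite{sl} that treats $S$ exactly. Each phase again has $N$ equal steps of length $\eta$. At the start of a phase set $\bar\xi=\nabla\phi(u)$. In each step, let $\tilde u$ solve the linear equation $\dot{\tilde u}=-\bar\xi-S\tilde u$ with $\tilde u(0)=u$. Draw $s$ uniformly from $[0,\eta]$ and update
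\begin{equation}\label{eq:rand}
\xi^+=\nabla\phi(\tilde u(s)),\qquad u\leftarrow\tilde u(\eta)-\eta e^{-(\eta-s)S}(\xi^+-\bar\xi),\qquad\bar\xi\leftarrow\xi^+ .
\end{equation}

\begin{thm}\label{thm:rand}
Let $N=\lceil5LT+7TL^{1/3}(\delta/\eps)^{2/3}\rceil$. Then (\ref{eq:rand}) uses $J(N+1)$ evaluations of $\nabla\phi$ and returns an $\eps$-accurate point with probability at least $2/3$.
\end{thm}

\subsection{A Direct Sum Theorem for Proximal Steps}
Let $0\preceq H\preceq\ell I$ and $\gamma>0$. The proximal map of $\frac12\ip{x}{Hx}$ with step $1/\gamma$, and the corresponding accelerated rate, are
\[
P_H=\gamma(\gamma I+H)^{-1},\qquad\rho=\frac{\sqrt{1+\ell/\gamma}-1}{\sqrt{1+\ell/\gamma}+1}.
\]
In the \emph{$n$-fold proximal problem}, an algorithm sees $H$ only through products $v\mapsto Hv$, and it returns vectors $o_1,\dots,o_n$. Its \emph{error} is $\big(\frac1n\sum_k\|o_k-P_He_k\|^2\big)^{1/2}$.

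\begin{thm}\label{thm:sum}
For all $n,Q,\ell,\gamma$ there is a random matrix $0\preceq H\preceq\ell I$ on which every randomized algorithm with at most $Q$ products has error greater than $\frac15\rho^{1+Q/n}$ with probability at least $0.9$.
\end{thm}

The exponent is sharp. The best uniform approximation of $\gamma/(\gamma+\lambda)$ on $[0,\ell]$ by polynomials of degree $q$ has error $2\rho^{q+1}/(1+\rho)^2$ \cite{mein}. So treating the $n$ vectors separately gives error at most $2\rho^{1+Q/n}$ when $n$ divides $Q$.

If $\gamma\le\ell/8$, then $\rho\ge1/2$ and $\ln(1/\rho)\le3/\sqrt{1+\ell/\gamma}$. This gives the form that we use.
\begin{corollary}\label{cor:sum}
Let $\gamma\le\ell/8$. Achieving error at most $\theta\le1/10$ with probability $2/3$ for every $H$ requires at least $\frac n3\sqrt{1+\ell/\gamma}\,\ln\frac1{10\theta}$ products. For $\theta=1/20$ this is at least $\frac n5\sqrt{\ell/\gamma}$.
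\end{corollary}

The difficulty is that a query may combine all $n$ problems, each at a different stage. The next lemma shows that such a query still shrinks a certain determinant by at most the factor $\rho^2$. Let $B$ be the backward shift on square-summable sequences $(v_j)_{j\ge0}$ in $\R^m$, so $(Bv)_j=v_{j+1}$. For $\xi\in\R^m$ put
\[
K_0\xi=\sqrt{1-\rho^2}\,(\rho^j\xi)_{j\ge0},\qquad K_1\xi=\sqrt{1-\rho^2}\,((j+1)\rho^j\xi)_{j\ge0}.
\]

\begin{lemma}\label{lem:det}
Let $W_0=K_0\R^m$ and $W_i=W_{i-1}+\R\,(B+B^*)v^{(i)}$, where $v^{(i)}\in W_{i-1}$ is arbitrary. Then for $n\le m$,
\[
\frac1n\sum_{k=1}^n\dist^2(K_1e_k,W_Q)\ge\frac{\rho^{2+2Q/n}}{(1-\rho^2)^2}.
\]
\end{lemma}
\begin{proof}
We have $BK_0=\rho K_0$ and $B(B+B^*)v=B^2v+v$. By induction, $BW_i\subseteq W_{i-1}$ for all $i\ge1$.

Define symmetric $n\times n$ matrices by $\xi^\top\Gamma_i\xi=\dist^2(K_1\xi,W_i)$ for $\xi\in\R^n\subseteq\R^m$. Since $BK_1=\rho K_1+\rho K_0$, every $w\in W_i$ satisfies
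\[
\|K_1\xi-w\|\ge\|B(K_1\xi-w)\|\ge\rho\dist(K_1\xi,W_{i-1}).
\]
Hence $\Gamma_i\succeq\rho^2\Gamma_{i-1}$. The space $W_i$ adds at most one dimension to $W_{i-1}$, so $\Gamma_{i-1}-\Gamma_i$ has rank at most one. Thus $\Gamma_{i-1}^{-1/2}\Gamma_i\Gamma_{i-1}^{-1/2}$ has $n-1$ eigenvalues equal to one, and its remaining eigenvalue is at least $\rho^2$. Therefore $\det\Gamma_Q\ge\rho^{2Q}\det\Gamma_0$.

The matrix $\Gamma_0$ is the identity times the variance of the geometric law $(1-\rho^2)\rho^{2j}$, which is $\rho^2/(1-\rho^2)^2$. We conclude by $\frac1n\operatorname{tr}\Gamma_Q\ge(\det\Gamma_Q)^{1/n}$.
\end{proof}

Appendix \ref{app:sum} reduces an arbitrary randomized algorithm to this lemma, with no loss in the number of queries.

\subsection{Lower Bounds for Quadratic Cases}
A known coupling matrix can carry $n$ vectors, one after another, past a single unknown quadratic, and then store the results. This is easiest to see for DPPA \cite{dippa}, a nonlinear form of Hermitian and skew-Hermitian splitting \cite{bgn}. For $\mu$-strongly convex $g,h$, it is the iteration
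\[
z_k=(I+\alpha S)^{-1}(2\prox_{\alpha\phi}-I)(I-\alpha S)z_{k-1},\qquad\alpha=1/\sqrt{L\mu}.
\]

\begin{thm}\label{thm:dppa}
Let $\kappa\ge81$ and $1\le N\le\sqrt\kappa$. Suppose that a randomized algorithm returns $z_N$ to within $\eps\|z_0-z^*\|$ with probability $2/3$, for all $L$-smooth and $\mu$-strongly convex quadratics $g,h$ and all $\|A\|\le L$. Then it uses at least $\frac13N\kappa^{1/4}\ln\frac1{200N\eps}$ gradients.
\end{thm}
\begin{proof}
Let $x,y\in\R^N\otimes\R^d$ and $w=N^{-1/2}(1,\dots,1)$. Let $g=h$ be the quadratic form with Hessian $\mu I+ww^\top\otimes H$, where $0\preceq H\preceq(L-\mu)I$. Put
\[
\vartheta_j=\pi(2j-1-N)/N,\qquad A=\alpha^{-1}\diag(\tan(\vartheta_j/2))_{j\le N}\otimes I .
\]
Then $\alpha\|A\|\le N$, so $\|A\|\le L$. Identify $z$ with $x+iy$. The map $(I-\alpha S)(I+\alpha S)^{-1}$ becomes $U\otimes I$ with $U=\diag(e^{i\vartheta_j})$, and $w^\top U^kw=0$ for $0<|k|<N$.

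The reflection $2\prox_{\alpha\phi}-I$ multiplies $w^\perp\otimes\mathbb C^d$ by $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. On $w\otimes\mathbb C^d$ it acts as $C_H=\frac2{1+\alpha\mu}P_H-I$, with $\gamma=\mu+1/\alpha$. Choose $z_0$ so that $(I-\alpha S)z_0=\sum_{k\le N}U^{1-k}w\otimes e_k$. Then $\|z_0\|\le\sqrt N$. The $k$-th term meets $w$ in step $k$ and is orthogonal to $w$ in all other steps, so
\[
(I-\alpha S)z_N=q^{N-1}\sum_{k\le N}U^{N+1-k}w\otimes C_He_k .
\]
We have $q^{-N}\le10$ and $\|I-\alpha S\|\le2N$. Hence the output solves the $N$-fold proximal problem with error at most $20N\eps$. Each gradient costs one product with $H$. Apply Corollary \ref{cor:sum} with $\ell=L-\mu$, for which $1+\ell/\gamma=\sqrt\kappa$.
\end{proof}

For the flow, the vectors travel along a transmission line that ends in a resistor of strength $\lambda$. The next lemma is a quantitative form of the classical formula for the reflection at such an end.

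\begin{lemma}\label{lem:line}
There is an absolute constant $c>0$ such that the following holds for all $\gamma,\ell,T>0$ and $1\le n\le c\gamma T$. There are a skew-symmetric tridiagonal matrix $S_0$ with $\|S_0\|\le2\gamma$, and matrices $X,Y$ of norm at most one, such that
\[
\Big\|Ye^{-T(\lambda e_1e_1^\top+S_0)}X-\frac{\lambda-\gamma}{\lambda+\gamma}I_n\Big\|\le\frac1{20}\qquad\text{for all }\lambda\in[0,\ell].
\]
\end{lemma}

\begin{thm}\label{thm:quad}
Let $\delta T\ge C$ and $\eps\le1/60$. The randomized gradient complexity is $\Omega(T\sqrt{L\delta})$, even when $g,h$ are $(1/T)$-strongly convex quadratic forms.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:line} with $\gamma=\delta/16$, $\ell=L/2$ and $n=\lfloor c\gamma T\rfloor$. Place a vector of $\R^d$ at each site of the line. Let $x$ collect the odd sites and $y$ the even sites. Then $S=S_0\otimes I$ has the required block form, with $\|A\|\le\delta$. Take
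\[
g(x)=\frac{\|x\|^2}{2T}+\frac12\ip{x_1}{Hx_1},\qquad h(y)=\frac{\|y\|^2}{2T},\qquad z(0)=\sum_{k\le n}Xe_k\otimes e_k .
\]
Then $R\le\sqrt n$. Diagonalizing $H$, we see that $\mathrm e\,(Y\otimes I)z(T)$ is within $\sqrt n/20$ of $\sum_ke_k\otimes(I-2P_H)e_k$, where $\mathrm e=\exp(1)$. So an $\eps$-accurate point solves the $n$-fold proximal problem with error at most $\frac12(\mathrm e\eps+\frac1{20})\le\frac1{20}$. By Corollary \ref{cor:sum}, this takes $\Omega(n\sqrt{L/\delta})$ gradients.
\end{proof}

\begin{remark}
This matches the Chebyshev expansion of $e^{-TM}$, where $M=\nabla^2\phi+S$. Let $\mathcal E_a=\{\lambda\in\mathbb C:|\lambda|+|\lambda-L|\le L\cosh a\}$, and choose $\cosh a=1+2\delta/L$. The numerical range of $M$ lies in $\mathcal E_a$, and $\operatorname{Re}\lambda\ge-8\delta$ on $\mathcal E_{2a}$. So the Chebyshev series of $e^{-T\lambda}$, truncated at degree $q$, has error at most $2e^{8\delta T-aq}/a$ on $\mathcal E_a$. By \cite{crouzeix}, $\|f(M)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range. Hence $O(T\sqrt{L\delta})$ products with $M$ suffice when $\delta T\ge\Lambda$. In this range, splitting $M$ saves at most a constant factor of the products with its symmetric part in the worst case. This remains true if the skew-symmetric part is free.
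\end{remark}

\subsection{Lower Bounds for General Cases}
A linear line handles about $\delta T$ vectors. With nonquadratic $g$, we can use the coupling as a clock that operates convex switches, and handle about $\delta T/\eps$ vectors. The switches are known to the algorithm, so Theorem \ref{thm:sum} still applies.

\begin{thm}\label{thm:lower}
There is an absolute constant $\eps_0>0$ such that the following bounds hold for $\eps\le\eps_0$, even when $g,h$ are $\frac1{2T}$-strongly convex.
\begin{itemize}
\item[(a)] If $\delta/\eps\le L$, the randomized gradient complexity is $\Omega(T\sqrt{L\delta/\eps})$.
\item[(b)] If $\delta/\eps\ge L$, it is $\Omega(TL^{1/3}(\delta/\eps)^{2/3})$.
\item[(c)] The deterministic gradient complexity is $\Omega(T\delta/\eps)$.
\end{itemize}
\end{thm}

We can now state the main result.
\begin{thm}\label{thm:main}
Let $5/T\le\delta\le L$ and $\eps\le\eps_0$. The deterministic and randomized gradient complexities of the flow (\ref{eq:flow}) are, respectively,
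\[
\tilde\Theta\big(T\sqrt{L\delta/\eps}+T\delta/\eps\big)\qquad\text{and}\qquad\tilde\Theta\big(T\sqrt{L\delta/\eps}+TL^{1/3}(\delta/\eps)^{2/3}\big).
\]
\end{thm}
\begin{proof}
If $\delta/\eps\le L$, the first term dominates in both expressions, and we use Theorems \ref{thm:gift} and \ref{thm:lower}(a). Otherwise the second terms dominate and are at least $LT$. Then we use Theorems \ref{thm:gift} and \ref{thm:lower}(c) for deterministic algorithms, and Theorems \ref{thm:rand} and \ref{thm:lower}(b) for randomized ones.
\end{proof}

\section{Conclusion}\label{sec:con}
We have determined, up to logarithms, the gradient complexity of bilinear saddle point dynamics in the range $5/T\le\delta\le L$. The separation of costs that holds for the saddle point fails for the path towards it, because proximal steps cannot be amortized. Our lower bounds are worst-case statements in high dimension, and they do not rule out savings from the structure of a particular differential equation. We have not optimized the logarithmic factors or treated the range $\delta>L$.

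\newpage
\appendix
\section{Technique Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
By monotonicity, the distance between two solutions is nonincreasing. Comparing $z(\cdot)$ with $z^*$, and with $z(\cdot+s)$ as $s\to0$, proves the first claim.

Let $D(z)=\phi(z)-\phi(z^*)-\ip{\nabla\phi(z^*)}{z-z^*}\ge0$, so that $\dot z=-\nabla D(z)-S(z-z^*)$. Convexity gives $\frac{d}{dt}\frac12\|z-z^*\|^2\le-D(z)$, and hence $\int_0^tD(z(s))\,ds\le R^2/2$. Moreover,
\[
\frac{d}{ds}D(z(s))=-\|\dot z\|^2-\ip{S(z-z^*)}{\dot z}\le-\tfrac12\|\dot z\|^2+\tfrac12\delta^2R^2 .
\]
Multiply by $s$ and integrate over $[0,t]$. Since the speed is nonincreasing, we obtain $\frac{t^2}4\|\dot z(t)\|^2\le\frac{t^2}4\delta^2R^2+\frac12R^2$.

Finally, $\xi(t)=\nabla\phi(z(t))$ is Lipschitz. Cocoercivity of $\nabla\phi$ and the equation $\ddot z=-\dot\xi-S\dot z$ give, almost everywhere,
\[
\|\dot\xi\|^2\le L\ip{\dot\xi}{\dot z}=-\frac L2\frac{d}{dt}\|\dot z\|^2 .\qedhere
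\]
\end{proof}

Equip $\V$ with the inner product $\ip vw_*=\sum_i\omega_i\ip{v_i}{w_i}$, where $\omega_i=b_i(1-s_i)/s_i$. These weights are standard in the stability theory of Gauss methods \cite{hw}. Supremum norms below are over $[0,1]$.

\begin{lemma}\label{lem:nodal}
Every $v\in\V$ satisfies
\[
\ip{\D v}{v}_*\ge2\|v\|_*^2,\qquad\|v\|_\infty\le4p^2\|v\|_*,\qquad\|v'\|_\infty\le8p^4\|v\|_* .
\]
Equation (\ref{eq:stage}) has a unique solution, and this solution satisfies $\|v\|_*\le8p^6\|u-z^*\|$.
\end{lemma}
\begin{proof}
We use the Markov and Nikolskii inequalities $\|v'\|_\infty\le2p^2\|v\|_\infty$ and $\|v\|_\infty\le(p+1)\|v\|_{L^2}$ for polynomials of degree at most $p$. The Legendre polynomial attains its maximum modulus at both endpoints. So Markov's inequality gives $\min(s_i,1-s_i)\ge1/(2p^2)$, and in particular $\sum_i\omega_i\le2p^2$.

Exactness of the quadrature and integration by parts give
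\[
\ip{\D v}v_*=\int_0^1\frac{1-s}s\ip{v}{v'}\,ds=\frac12\int_0^1\frac{\|v\|^2}{s^2}\,ds=\sum_i\frac{\omega_i\|v_i\|^2}{2s_i(1-s_i)} .
\]
The last sum lies between $2\|v\|_*^2$ and $2p^2\|v\|_*^2$. Hence $\|v\|_{L^2}\le2p\|v\|_*$, and the three inequalities follow.

The left side of (\ref{eq:stage}) is Lipschitz and strongly monotone in $v$, so it has a unique zero. At this zero, monotonicity of $F$ gives $\ip{v'(s_i)}{u+v_i-z^*}\le0$. Summing with the weights $\omega_i$ yields $2\|v\|_*^2\le2p^2\cdot8p^4\|v\|_*\|u-z^*\|$.
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}
Consider two collocation polynomials. The derivative of their squared distance has degree at most $2p-1$, and it is nonpositive at the nodes by monotonicity. So its integral is nonpositive, and $G_\eta$ is nonexpansive.

Translate time and space so that $t=0$ and $z^*=0$. Let $u(\cdot)$ be the continuous piecewise polynomial formed by the successive collocation polynomials. Its norm is at most $R$ at multiples of $\eta$. Let $\zeta$ be a sum of $p+1$ independent uniform variables on $[0,\eta]$, and put
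\[
m(t)=\E\|u(t)-z(t+\zeta)\|^2=\|u(t)\|^2-2\ip{u(t)}{\E z(t+\zeta)}+\E\|z(t+\zeta)\|^2 .
\]
At each collocation node we have $\dot u=-F(u)$, so $m'\le0$ there.

Rescale one step to $[0,1]$. Averaging over one uniform shift turns one derivative into a difference. Hence the derivatives of order $p+1$ of $\E z(\cdot+\zeta)$ and $\E\|z(\cdot+\zeta)\|^2$ are bounded by $2^{p+1}R$ and $2^{p+1}R^2$. Replace these two functions by their Taylor polynomials of degree $p$. The remainders and their first derivatives are at most $2^{p+1}R/p!$ and $2^{p+1}R^2/p!$, respectively. Lemma \ref{lem:nodal} gives $\|u\|_\infty+\|u'\|_\infty\le Cp^{10}R$. Therefore $m'$ is uniformly within
\[
Cp^{10}2^pR^2/p!=O(4^{-p}R^2)
\]
of a polynomial of degree at most $2p-1$. By the quadrature formula, $m$ increases by $O(4^{-p}R^2)$ over the step.

Thus $\sqrt{m(k\eta)}\le\sqrt{m(0)}+C\sqrt k\,2^{-p}R$. Since $\|z(t+\zeta)-z(t)\|\le(p+1)\eta\|\dot z(0)\|$ for all $t\ge0$, applying this bound at $t=0$ and $t=k\eta$ proves the theorem.\qed

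\section{Proof of Theorem \ref{thm:asi}}
All norms and gradients on $\V$ in this proof refer to $\ip\cdot\cdot_*$. The function $\Phi(v)=\eta\sum_i\omega_i\phi(u+v_i)$ is convex and $\eta L$-smooth, with gradient $(\eta\nabla\phi(u+v_i))_i$. The map $S$, acting on each nodal value, is skew-symmetric. Let $v^*$ solve (\ref{eq:stage}), and put $D(q)=\Phi(q)-\Phi(v^*)-\ip{\nabla\Phi(v^*)}{q-v^*}$.

Consider one iteration $(v,q)\mapsto(v^+,q^+)$. Write $e=v-v^*$, $e^+=v^+-v^*$ and $\Delta=v^+-v$. Smoothness at $\hat q$, followed by convexity applied to $q$ and $v^*$, gives
\[
D(q^+)\le(1-\tau)D(q)+\tau\ip{\nabla D(\hat q)}{e^+}+\tfrac12\eta L\tau^2\|\Delta\|^2 .
\]
The update says that $\nabla D(\hat q)=-\beta\Delta-\D e^+-\eta Se$. Since $\eta\|S\|\le2$,
\[
-\eta\ip{Se}{e^+}=\eta\ip{S\Delta}{e^+}\le\|\Delta\|^2+\|e^+\|^2 .
\]
With Lemma \ref{lem:nodal}, this gives
\[
\ip{\nabla D(\hat q)}{e^+}\le\frac\beta2\|e\|^2-\frac{\beta+2}2\|e^+\|^2-\frac{\beta-2}2\|\Delta\|^2 .
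\]
The terms in $\Delta$ cancel, because $\beta-2=\tau\eta L$. The number $a=\tau(\beta+2)/2$ lies in $[3/4,1]$, and $\tau\beta/2=a-\tau\le(1-\tau)a$. Hence $D(q)+a\|e\|^2$ contracts by the factor $1-\tau$.

Its initial value is at most $(\eta L/2+1)\|v^*\|^2$. So after $M$ iterations, $\|e\|^2\le(\eta L+2)e^{-\tau M}\|v^*\|^2$. Lemma \ref{lem:nodal} bounds the endpoint error by $4p^2\|e\|$ and bounds $\|v^*\|$ by $8p^6\|u-z^*\|$.\qed

\section{Proof of Theorem \ref{thm:rand}}
Consider one step, with time shifted to $[0,\eta]$, and condition on the past. Write
\[
\xi(t)=\nabla\phi(z(t)),\qquad d=u-z(0),\qquad\Delta=\xi^+-\xi(s),\qquad V=\max_{0\le t\le\eta}\|\xi(t)-\bar\xi\|^2 .
\]
By variation of constants, the new error $d^+$ satisfies
\[
e^{\eta S}d^+=d-\eta e^{sS}\Delta+\Big[\int_0^\eta e^{tS}(\xi(t)-\bar\xi)\,dt-\eta e^{sS}(\xi(s)-\bar\xi)\Big].
\]
The bracket has mean zero and second moment at most $\eta^2V$. Also $\tilde u(s)-z(s)$ is within $\eta\sqrt V$ of $e^{-sS}d$. So cocoercivity gives $\ip{e^{-sS}d}{\Delta}\ge\|\Delta\|^2/L-\eta\sqrt V\|\Delta\|$. The matrices $e^{tS}$ are orthogonal, and therefore
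\[
\E\|d^+\|^2\le\|d\|^2-(2\eta/L-3\eta^2)\E\|\Delta\|^2+3\eta^2V .
\]

Let $\bar s\in[-\eta,0]$ be the time for which $\bar\xi$ was computed, and put $\bar\Delta=\bar\xi-\xi(\bar s)$. Then $V\le2\|\bar\Delta\|^2+4\eta\int_{\bar s}^\eta\|\dot\xi\|^2$. Since $\eta L\le1/5$,
\[
\E\big[\|d^+\|^2+6\eta^2\|\Delta\|^2\big]\le\|d\|^2+6\eta^2\|\bar\Delta\|^2+12\eta^3\int_{\bar s}^\eta\|\dot\xi\|^2 .
\]
Sum over phase $j$, whose step is $\eta_j$. Each time is covered by at most two of the integrals, and $\|\bar\Delta\|\le L\|d\|$ in the first step. By Lemma \ref{lem:reg} and (\ref{eq:phase}), the mean squared error $E_j$ at time $t_j$ satisfies
\[
E_j\le(1+6\eta_j^2L^2)E_{j-1}+48\eta_jL(\delta TR/N)^2 .
\]
Since $\sum_j\eta_jL=LT/N\le1/5$, we get $E_J\le96LT(\delta TR)^2/N^3\le\eps^2R^2/3$. Markov's inequality finishes the proof.\qed

\section{Proof of Theorem \ref{thm:sum}}\label{app:sum}
\paragraph{The spectral measure.}
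Write $\lambda=\ell(2-s)/4$ with $s\in[-2,2]$. Let $U_j(s)$ be the orthonormal polynomials of the semicircle law $\frac1{2\pi}\sqrt{4-s^2}\,ds$. They satisfy $sU_j=U_{j+1}+U_{j-1}$, with $U_{-1}=0$. Put $k(s)=(1-\rho s+\rho^2)^{-1}$. The generating function, and the derivative of $\rho k$ in $\rho$, give
\[
k=\sum_j\rho^jU_j,\qquad(1-\rho^2)k^2=\sum_j(j+1)\rho^jU_j .
\]
Let $\nu$ be the law of $\lambda$ when $s$ has density $(1-\rho^2)k^2$ with respect to the semicircle law. Since $\gamma=\ell(1-\rho)^2/(4\rho)$, we have $\psi(\lambda):=\gamma/(\gamma+\lambda)=(1-\rho)^2k(s)$.

Map $f\in L^2(\nu;\R^m)$ to the coefficient sequence of $\sqrt{1-\rho^2}\,kf$ in the basis $U_j$. This map is an isometry. It sends a constant $\xi$ to $K_0\xi$, the function $\psi\xi$ to $\frac{1-\rho}{1+\rho}K_1\xi$, and multiplication by $s$ to $B+B^*$. Now let $V_0$ be the constants, and let $V_i=V_{i-1}+\R\,\lambda f_i$ with $f_i\in V_{i-1}$. Lemma \ref{lem:det} gives
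\begin{equation}\label{eq:poly}
\frac1n\sum_{a\le n}\dist_\nu^2(\psi e_a,V_Q)\ge\frac{\rho^{2+2Q/n}}{(1+\rho)^4}\ge\frac{\rho^{2+2Q/n}}{16}.
\end{equation}

\paragraph{The random matrix.}
Let $H=O\Sigma O^\top$, where $O$ is a Haar orthogonal $d\times d$ matrix. Here $\Sigma$ is diagonal with entries in $[0,\ell]$, and their empirical law tends to $\nu$ as $d\to\infty$. Fix the random seed, and assume that the algorithm makes exactly $Q$ queries $v_1,\dots,v_Q$. All limits below are uniform over algorithms.

At any stage, the conditional law of $H$ given the answers is invariant under conjugation by the orthogonal maps that fix all queries and answers so far. This follows by induction. Before the answer to a new query $v$, we may write $H=PH'P^\top$. Here $H'$ has the current conditional law, and $P$ is an independent Haar element of the subgroup that also fixes $v$. Given $H'$ and the answer $PH'v$, the matrix $P$ is uniform on a coset of the stabilizer of that answer. This proves the induction step.

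\paragraph{Fresh directions.}
Go through the list $e_1,\dots,e_n,v_1,\dots,v_Q,o_1,\dots,o_n$ in order, maintaining a subspace $Z$ that is initially zero. For each vector $v$ of the list, choose by a fixed rule a unit vector $u\perp Z$ with $v\in Z+\R u$, and add $u$ to $Z$. If $v$ is a query, add $Hv$ as well. This produces $m=2n+Q$ vectors $u_1,\dots,u_m$, where $u_a=e_a$ for $a\le n$.

When $u_a$ is chosen, both $u_a$ and $Z$ are determined by the earlier answers. The space $Z$ contains all earlier queries, answers and vectors $u_b$. Let $f$ be continuous on $[0,\ell]$ and let $b\le a$. By invariance, the conditional law of $\ip{u_a}{f(H)u_b}$ is unchanged if $u_a$ is replaced by an independent uniform unit vector of $Z^\perp$. Since $\dim Z\le2m$ and $f(H)$ is bounded, it follows that
\[
\ip{u_a}{f(H)u_b}\longrightarrow\mathbf 1_{a=b}\int f\,d\nu\qquad\text{in probability}.
\]
Let $\mathcal P$ be the span of $\psi$ and the polynomials of degree at most $Q$. For $f=(f^1,\dots,f^m)\in\mathcal P^m$ put $\iota(f)=\sum_af^a(H)u_a$. The space $\mathcal P^m$ has fixed finite dimension, and $\|\cdot\|_\nu$ is a norm on it. So for large $d$, with probability at least $0.9$,
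\begin{equation}\label{eq:iso}
\|\iota(f)\|\ge0.9\,\|f\|_\nu\qquad\text{for all }f\in\mathcal P^m .
\end{equation}

\paragraph{The error.}
By construction, we can inductively write $v_i=\iota(f_i)$ with $f_i\in V_{i-1}$. Then $Hv_i=\iota(\lambda f_i)$, and $V_i$ consists of polynomials of degree at most $i$. Every output lies in $\iota(V_Q)$, while $P_He_a=\iota(\psi e_a)$. By (\ref{eq:poly}) and (\ref{eq:iso}), the error is at least $\frac{0.9}4\rho^{1+Q/n}>\frac15\rho^{1+Q/n}$.\qed

\section{Proof of Lemma \ref{lem:line}}
First consider the contractive flow on the half-line
\begin{equation}\label{eq:line}
\dot z_1=\gamma z_2-\lambda z_1,\qquad\dot z_j=\gamma(z_{j+1}-z_{j-1})\quad(j\ge2).
\end{equation}
Let $\omega\le1/2$ be a small absolute constant. Put $D=\gamma T$ and $c=\omega^5/3$, so that $D\ge3n\omega^{-5}$. The constants in $O(\cdot)$ below do not depend on $\omega$ or $\lambda$.

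\paragraph{Encoding.}
Let the columns of $X$ be the normalized indicators of $n$ consecutive blocks of $\lceil\omega^{-4}\rceil$ sites inside $[D,D+\omega D]$. Let $\xi$ be a unit vector in the range of $X$, extended by zero to $\mathbb Z$. Write $\hat\xi(\theta)=\sum_j\xi_je^{-ij\theta}$, with norms normalized by Parseval's identity. Since $\sum_j(\xi_{j+1}-\xi_j)^2\le4\omega^4$, the part of $\hat\xi$ on $\omega\le|\theta|\le\pi$ has norm $O(\omega)$.

Let $\chi$ equal one on $[-\omega,\omega]$, vanish outside $[-2\omega,2\omega]$, and be linear in between. Put
\[
r(\theta)=\frac{\lambda e^{i\theta}-\gamma}{\lambda e^{-i\theta}+\gamma}.
\]
Both $r$ and $r'$ are $O(1)$ on $[-1,1]$. Define sequences $u(t),v(t)$ on $\mathbb Z$ by
\[
\hat u(t)=\chi\,e^{2i\gamma t\sin\theta}\,\hat\xi,\qquad\hat v(t)=r\,\hat u(t).
\]
The sequence $z_j(t)=u_j(t)+(-1)^jv_{-j}(t)$ satisfies the second equation of (\ref{eq:line}) on all of $\mathbb Z$. The choice of $r$ gives $\gamma z_0=\lambda z_1$. Hence its restriction to $j\ge1$ solves (\ref{eq:line}) exactly.

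\paragraph{Localization.}
Let $f$ be Lipschitz and supported in $[-1,1]$, let $s$ be real, and let $\hat w=fe^{is\theta}\hat\xi$. Multiplication by $j$ corresponds to $i\partial_\theta$, so
\[
\big\|((j-D+s)w_j)_j\big\|\le\omega D\|f\|_\infty+\|f'\|_\infty .
\]
Take $s=0$ and $f=r\chi$. This shows that the part of $v(0)$ on $j\le0$ has norm $O(\omega)$. Next take $s=2D$ and $f=\chi e^{2iD(\sin\theta-\theta)}$, for which $\|f'\|_\infty\le1/\omega+4D\omega^2$. This shows that the part of $u(T)$ on $j\ge0$ has norm $O(\omega)$.

\paragraph{Decoding.}
Since $u(0)=\xi+O(\omega)$, we have $z(0)=\xi+O(\omega)$ on the half-line. By contractivity, the solution started from $\xi$ is within $O(\omega)$ of $z(T)$ at time $T$.

Define $Y$ as the composition of three real contractions that do not depend on $\lambda$. The first puts $(-1)^jz_j$ at site $-j$ for $j\ge1$, and zero at the other sites. The second is the Fourier multiplier $e^{-2iD\sin\theta}$. The third is $X^\top$. We have $v(T)=r(0)u(T)+O(\omega)$, so the first map sends $z(T)$ to $r(0)u(T)+O(\omega)$. The second then gives $r(0)\xi+O(\omega)$. Since $X^\top X=I_n$ and $r(0)=\frac{\lambda-\gamma}{\lambda+\gamma}$, this proves the claimed bound on the half-line with error $O(\omega)$. Choose $\omega$ so that this error is at most $1/40$.

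Finally, truncate the line after $m$ sites. Both generators are tridiagonal, with norm at most $\ell+2\gamma$. So their powers of order at most $m-2D$ agree on the range of $X$. By the exponential series, the truncation error tends to zero as $m\to\infty$, uniformly in $\lambda\in[0,\ell]$.\qed

\section{Proof of Theorem \ref{thm:lower}}
Rescale time so that $T=1$. Then $5\le\delta\le L$. We split $x=(a,w)$ into a clock $a$ and registers $w$. The following lemma lets the clock control the registers without destroying convexity.

\begin{lemma}\label{lem:clock}
There are absolute constants $c_1,c_2>0$ such that for every integer $n\ge\delta$ there exist the following objects:
\begin{itemize}
\item a matrix $A_0$ with $\|A_0\|\le\delta$, and unit vectors $a_0,y_0$;
\item closed intervals $I_1,\dots,I_n\subset[0,1]$ of length at most $1/n$;
\item smooth functions $0\le\tilde\chi_k\le\chi_k\le1$, where the $\chi_k$ are supported in disjoint closed balls that avoid the origin.
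\end{itemize}
They have the following property. Let $\gamma\ge1$, $\sigma=c_1\delta/(n\sqrt\gamma)$ and $0\preceq M\preceq\ell I$. Let $\Psi(w,\zeta)$ be convex and $3\gamma$-smooth, with $\|\nabla\Psi\|\le5\gamma\sigma$. Let
\[
\zeta(a)=\zeta_0+\sigma\sum_k\big(\chi_k(a)\xi_k+\tilde\chi_k(a)\tilde\xi_k\big),\qquad\|\xi_k\|,\|\tilde\xi_k\|\le2 .
\]
Then
\[
g(a,w)=\tfrac12\|a\|^2+\tfrac12\|w\|^2+\tfrac12\ip w{Mw}+\Psi(w,\zeta(a))
\]
is $\frac12$-strongly convex and $(\ell+3\gamma+2)$-smooth. Consider the flow of $g(a,w)+\ip a{A_0y}-\frac12\|y\|^2$ on $[0,1]$, started at $(a_0,0,y_0)$. Then $\chi_k(a(t))=1$ on $I_k$. Moreover, $\tilde\chi_k(a(t))$ vanishes outside $I_k$ and equals one on a subinterval of length $c_2/n$.
\end{lemma}
\begin{proof}
Let $A_0=\diag(\omega_1,\dots,\omega_m)\otimes I_2$ with $\omega_j=j\delta/m$. Let every block of $a_0$ be $(1,0)/\sqrt m$ and every block of $y_0$ be $(0,1)/\sqrt m$. Without $\Psi$, the clock $\bar a(t)$ has blocks $e^{-t}(\cos\omega_jt,-\sin\omega_jt)/\sqrt m$. For $s,t\in[0,1]$,
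\[
\|\bar a(t)-\bar a(s)\|^2\ge\frac{2e^{-2}}m\sum_j\big(1-\cos\omega_j(t-s)\big).
\]
As $m\to\infty$, the average of $(1-\cos\omega_ju)/u^2$ converges uniformly on $|u|\le1$ to $(1-\frac{\sin\delta u}{\delta u})/u^2$. This limit is at least $c\min(\delta^2,u^{-2})$. So for large $m$ and an absolute constant $c_0\le1/3$,
\begin{equation}\label{eq:clock}
c_0\min(1,\delta|t-s|)\le\|\bar a(t)-\bar a(s)\|\le2\delta|t-s| .
\end{equation}

Put $\tau_k=(k-\frac12)/n$ and $r=c_0^2\delta/(20n)$. The centers $\bar a(\tau_k)$ are at least $20r/c_0$ apart and have norm at least $e^{-1}$. Let $\chi_k$ be a radial bump around $\bar a(\tau_k)$ that equals one up to radius $7r/c_0$ and vanishes beyond $8r/c_0$. Define $\tilde\chi_k$ in the same way, with radii $r$ and $2r$.

The supports are disjoint, so $\|\zeta'\|\le C\sigma/r$ and $\|\zeta''\|\le C\sigma/r^2$. For small $c_1$ we therefore have
\[
\|\zeta'\|\le1,\qquad\|\nabla\Psi\|\,\|\zeta''\|\le\tfrac12,\qquad\|\nabla\Psi\|\,\|\zeta'\|\le r/2 .
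\]
By convexity of $\Psi$ and the second inequality, $\Psi(w,\zeta(a))$ lies above each of its linearizations minus $\frac14\|\Delta a\|^2$. This gives the strong convexity. The first two inequalities and the chain rule give the smoothness.

The third inequality bounds the force that $\Psi$ exerts on the clock. The unforced flow of $(a,y)$ is contractive, so $\|a(t)-\bar a(t)\|\le r/2$ on $[0,1]$. Let $I_k=\{t:|t-\tau_k|\le3r/(c_0\delta)\}$. By (\ref{eq:clock}), the distance $\|a(t)-\bar a(\tau_k)\|$ is at most $7r/c_0$ on $I_k$, exceeds $2r$ outside $I_k$, and is at most $r$ for $|t-\tau_k|\le r/(4\delta)$. This proves the lemma with $c_2=c_0^2/40$.
\end{proof}

Let $\hub(s)=s^2/2$ for $0\le s\le2\sigma$, continued linearly with slope $2\sigma$. For a closed convex set $\mathcal C$, the function $\hub(\dist(\cdot,\mathcal C))$ is the Moreau envelope of $2\sigma\dist(\cdot,\mathcal C)$. So it is convex, $1$-smooth and $2\sigma$-Lipschitz. Hence the three choices of $\Psi$ below satisfy the hypotheses of the lemma. In each case the saddle point is the origin, and $R=\sqrt2$.

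\paragraph{Proof of (a).}
Let $n=\lfloor c\delta/\eps\rfloor$, $\gamma=C_1n$ and $\ell=L/2$. We choose first $C_1$ large, then $c$ small, and then $\eps_0$ small. In particular we may assume that $n\ge\max(\delta,160)$, $\gamma\le\ell/8$ and $\ell+3\gamma+2\le L$.

Take registers $w_0,\dots,w_n\in\R^d$ with $\ip w{Mw}=\ip{w_0}{Hw_0}$. Let $\zeta=(b,s)$, where
\[
b=\sigma\sum_k\chi_k(a)e_k,\qquad s_k=2\sigma(1-\tilde\chi_k(a)).
\]
Define
\[
\Psi=\gamma\hub(\|w_0-b\|)+\gamma\hub\big(\dist((w,s),\mathcal C)\big),\qquad\mathcal C=\{(w,s):\|w_0-w_k\|\le s_k\text{ for }1\le k\le n\}.
\]
Only $H$ is unknown, and each gradient costs one product with $H$.

Suppose that all registers have norm at most $\sigma$. At most one index $k$ has $s_k<2\sigma$. The projection onto the $k$-th constraint moves $w_0$ and $w_k$ towards each other and increases $s_k$, each by $(\|w_0-w_k\|-s_k)_+/3$. The resulting point satisfies the other constraints, so it is the projection onto $\mathcal C$. Both arguments of $\hub$ are at most $2\sigma$. Hence
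\[
\dot w_0=-w_0-Hw_0-\gamma(w_0-b)-\theta(w_0-w_k),\qquad\dot w_k=-w_k+\theta(w_0-w_k),
\]
and the other registers satisfy $\dot w_j=-w_j$. Here $\theta\in[0,\gamma/3]$, with $\theta=\gamma/3$ when $s_k=0$ and $\theta=0$ when $s_k=2\sigma$. By these equations, a register of norm $\sigma$ has strictly decreasing norm. So all registers do stay in the ball of radius $\sigma$.

On $I_k$ we have $b=\sigma e_k$. Put $p_k=\sigma P_He_k$ and $E=(\|w_0-p_k\|^2+\|w_k-p_k\|^2)^{1/2}\le3\sigma$. Then
\[
\tfrac12\tfrac{d}{dt}E^2\le-\gamma\|w_0-p_k\|^2-\theta\|w_0-w_k\|^2+2\sigma E .
\]
Thus $\dot E\le2\sigma$ on $I_k$. Since $E^2\le3\|w_0-p_k\|^2+2\|w_0-w_k\|^2$, we also have $\dot E\le-\gamma E/9+2\sigma$ whenever $s_k=0$. At the right endpoint $\tau_k^+$ of $I_k$, it follows that
\[
E\le3\sigma e^{-c_2C_1/9}+2\sigma/n\le\sigma/40 .
\]
Afterwards the register only decays, so $w_k(1)=e^{\tau_k^+-1}w_k(\tau_k^+)$.

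Given an $\eps$-accurate point with registers $\hat w_k$, put $o_k=e^{1-\tau_k^+}\hat w_k/\sigma$. Since $\sigma\sqrt n=c_1\delta/(n\sqrt{C_1})$, these vectors solve the $n$-fold proximal problem with error at most
\[
\frac1{40}+\frac{4\eps}{\sigma\sqrt n}\le\frac1{20}
\]
for small $c$. By Corollary \ref{cor:sum}, the algorithm needs $\frac n5\sqrt{\ell/\gamma}=\Omega(\sqrt{L\delta/\eps})$ gradients.

\paragraph{Proof of (b).}
Let $n=\lfloor cL^{1/3}(\delta/\eps)^{2/3}\rfloor$, which is at least $\delta$ for small $\eps_0$. Take $\gamma=L/5$, $M=0$ and $w\in\R^n$. For independent uniform bits $\pi_k\in\{0,1\}$, put
\[
\zeta_k(a)=\sigma\pi_k\chi_k(a),\qquad\Psi=\gamma\hub(\|(\zeta-w)_+\|).
\]
Then $0\le w_k\le\sigma$ and $\dot w_k=-w_k+\gamma(\zeta_k-w_k)_+$. If $\pi_k=0$, then $w_k(1)=0$. If $\pi_k=1$, then integration over $I_k$ gives $w_k(1)\ge c_3\sigma\min(1,\gamma/n)$ for an absolute constant $c_3>0$.

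Each gradient depends on at most one bit, whose index is determined by the query. After at most $n/2$ queries, at least $n/2$ bits are still independent and uniform. Guess them by thresholding the output at half of the above bound. With probability at least $1/2$, at least $n/4$ guesses are wrong. The error of the output is then
\[
\Omega\big(\sqrt n\,\sigma\min(1,\gamma/n)\big)=\Omega\big(\min\{\delta/\sqrt{nL},\ \delta\sqrt L/n^{3/2}\}\big).
\]
Since $L\le\delta/\eps$, this exceeds $\eps R$ for small $c$. So more than $n/2$ queries are needed.

\paragraph{Proof of (c).}
Let $n=\lfloor c\delta/\eps\rfloor$, $\gamma=1$, $M=0$, $w\in\R$ and $\Psi=\hub(|w-\zeta|)$. Run a deterministic algorithm with at most $n/2$ queries on the instance $\zeta\equiv0$, for which $w(1)=0$. Let $\mathcal U$ be the set of indices whose balls contain no query, so $|\mathcal U|\ge n/2$.

The instance $\zeta=\sigma\sum_{k\in\mathcal U}\chi_k$ gives the same answers. On it, $\dot w=-2w+\zeta$, and so $w(1)\ge e^{-2}c_2\sigma/2$. Since $\sigma=c_1\delta/n$, this exceeds $2\eps R$ for small $c$. The algorithm therefore fails on one of the two instances.\qed

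\end{document}
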